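# When Does Zeroth-Order Variance Reduction Pay for the Dimension? Tight Bounds for Nonconvex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order variance-reduced methods for nonconvex finite sums use $d$ times as many queries as their first-order counterparts. We determine when this factor is necessary. Let each of the $n$ components have curvature between $-\rho$ and $L$, let $\kappa=L/\rho\le n$, and let $\Delta$ be the initial gap. Up to logarithmic factors, the optimal number of function values needed to reach $\|\nabla f\|^2\le\epsilon$ is

$$
nd+\Big(\sqrt{n\kappa}+d\sqrt{n\min\{\kappa,\sqrt{nd}\}}\Big)\frac{\rho\Delta}{\epsilon}
$$

whenever $\kappa\le\max\{n^{3/4}d^{1/4},\,n/d^2\}$. The optimal number of gradients is $n+\sqrt{n\kappa}\,\rho\Delta/\epsilon$ for all $\kappa\le n$. Thus the full factor $d$ is necessary up to $\kappa=\sqrt{nd}$. Beyond this threshold it shrinks, and it eventually disappears from the leading term. The upper bound comes from a new algorithm, ZO-SPIDER-Thin. The lower bounds hold for all adaptive randomized algorithms in every dimension above a squared logarithm.

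## 1 Introduction

We consider the finite-sum problem

$$
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$

where the components are $L$-smooth and nonconvex, and a query returns one exact value $f_i(x)$. The goal is an $\epsilon$-stationary point, meaning $\|\nabla f(x)\|^2\le\epsilon$.

Zeroth-order gradient descent (Nesterov & Spokoiny, 2017) needs $O(dnL\Delta/\epsilon)$ queries. Building on Liu et al. (2018), Ji et al. (2019) lowered this to $O(dn^{2/3}L\Delta/\epsilon)$ with SVRG-type estimators. Their ZO-SPIDER-Coord and the SPIDER-SZO method of Fang et al. (2018) reach $O(d\sqrt nL\Delta/\epsilon)$.

These bounds treat positive and negative curvature alike, although the two often differ greatly. In the regularized logistic regression problem of Ji et al. (2019), for example, $L$ depends on the data, while all negative curvature comes from a small regularizer. We therefore bound the negative curvature by a separate parameter $\rho\le L$. The choice $\rho=L$ recovers the usual setting.

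Each bound above is also exactly $d$ times a first-order bound. This leaves two questions.

- **Q1.** What is the optimal function query complexity of (1), jointly in $n,d,L,\rho$ and $\epsilon$?
- **Q2.** Must a zeroth-order method pay $d$ times the gradient complexity?

**Table 1.** Function queries per unit of $\Delta/\epsilon$. Logarithms and the additive term $nd$ are omitted. The last three rows assume $\kappa\le\kappa_\star:=\min\{n,\max\{n^{3/4}d^{1/4},n/d^2\}\}$.

| Algorithm | Function queries |
|---|---|
| ZO-GD (Nesterov & Spokoiny, 2017) | $dnL$ |
| ZO-SVRG-Coord-Rand (Ji et al., 2019) | $dn^{2/3}L$ |
| SPIDER-SZO (Fang et al., 2018), ZO-SPIDER-Coord (Ji et al., 2019) | $d\sqrt n\,L$ |
| Natasha (Allen-Zhu, 2017) with finite differences | $dn^{2/3}(L\rho^2)^{1/3}$ |
| RapGrad (Lan & Yang, 2019) with finite differences | $d(n\rho+\sqrt{nL\rho})$ |
| **ZO-SPIDER-Thin**, $\kappa\le\sqrt{nd}$ | $d\sqrt{nL\rho}$ (optimal) |
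| **ZO-SPIDER-Thin**, $\sqrt{nd}\le\kappa\le d^{5/2}\sqrt n$ | $d^{5/4}n^{3/4}\rho$ (optimal) |
| **ZO-SPIDER-Thin**, $\kappa\ge d^{5/2}\sqrt n$ | $\sqrt{nL\rho}$ (optimal) |

### 1.1 Summary of Contributions

For Q1, we give an algorithm and a lower bound that agree up to logarithms for all $1\le\kappa\le\kappa_\star$. The algorithm improves on ZO-SPIDER-Coord by a factor that ranges from $\sqrt\kappa$ to $d\sqrt\kappa$. The same arguments determine the gradient complexity for all $\kappa\le n$.

The answer to Q2 is yes for $\kappa\le\sqrt{nd}$ and no beyond it. Past this threshold, the zeroth-order complexity stops growing with $L$ until the first-order complexity catches up. In the last regime of Table 1, which is nonempty when $n\ge d^9$, gradients save only the start-up cost and logarithmic factors. No sparsity, low rank or small Hessian trace is assumed. To our knowledge, both the transition and the dimension-free leading term are new.

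The main idea is to let the gradient estimate be inaccurate in Euclidean norm. We require only that its error along a displacement be small compared with Bregman divergences at the two endpoints. Such an estimate can be formed from a few values of each sampled component and full gradients of a small subset.

Our results have two limitations. For $\kappa_\star<\kappa\le n$, our zeroth-order bounds differ by a factor of at most $\tilde O(d\sqrt{\kappa/n})$. We also do not treat $\kappa>n$ or noisy values.

### 1.2 Related Work

**Zeroth-order lower bounds.** Xia & Yuan (2026) prove joint lower bounds in dimension and accuracy for stochastic and exact-value nonconvex optimization. Kerger (2026), Zhang et al. (2026) and Dorn et al. (2026) treat exact values of a single convex function. For convex finite sums, the recent accelerated upper bound of Zhang & Tang (2027) retains the factor $d$.

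**First-order finite sums.** Allen-Zhu (2017) and Lan & Yang (2019) exploit $\rho\ll L$, and Zhou & Gu (2019) prove corresponding lower bounds for linear-span methods. Peng et al. (2026) show that SPIDER is optimal under individual smoothness, by spreading each hidden direction weakly over many components. Our construction shares this principle and the sequential hiding of Carmon et al. (2020). Long hidden chains in low dimension are known for a single function; see arXiv:2612.39689.

**Algorithmic tools.** Our dyadic schedule is in the spirit of Zhou et al. (2018) and Arora et al. (2023). The inner solver adapts recursive regularization (Allen-Zhu, 2018; Foster et al., 2019). The subsampling uses $\ell_1$ Lewis weights (Cohen & Peng, 2015), computed by iterative sampling and ridge halving (Li et al., 2013; Kapralov et al., 2014). What is new is their use with function values and the proof that the resulting errors are harmless along a nonconvex trajectory.

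**Notations.** We write $\kappa=L/\rho$, $T=\rho\Delta/\epsilon\ge1$, $\Lambda=\log_2(4ndT)$ and

$$
\mathcal Q=\sqrt{n\kappa}+d\sqrt{n\min\{\kappa,\sqrt{nd}\}}.
$$

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\Lambda$. The letters $c$ and $C$ denote small and large absolute constants, which may change between lines. "With high probability" means with probability at least $1-e^{-C\Lambda}$, for a constant $C$ as large as needed. We write $\mathbb E_i$ for the average over $i\in[n]$.

## 2 ZO-SPIDER-Thin Algorithm for Nonconvex Optimization

We use the following assumption throughout.

**Assumption 1.** For some $1\le L/\rho\le n$:

1. $f(0)-\inf f\le\Delta$.
2. Each $f_i$ has an $L$-Lipschitz gradient.
3. Each $f_i+\frac\rho2\|\cdot\|^2$ is convex.

Rescaling $f$ and $x$ preserves $\kappa$ and $T$. In this section we therefore take $\rho=\epsilon=1$, so that $L=\kappa$ and $\Delta=T$. Put $h_i=f_i+\frac12\|\cdot\|^2$ and

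$$
D_i(y;x)=h_i(y)-h_i(x)-\langle\nabla h_i(x),y-x\rangle\ge0 .
$$

### 2.1 ZO-SPIDER-Thin Algorithm

Two values give a directional derivative to any prescribed accuracy. With $2d$ values we obtain the coordinate-wise gradient estimator $\hat\nabla_{\rm coord}$. The algorithm uses three subroutines built from these operations.

- $\mathrm{Diff}(x,x';m,\gamma)$ estimates $\nabla f(x')-\nabla f(x)$ from a batch of size $m$. It probes each batch member in a few directions, and computes full gradients only for an importance sample. We call this *thinning*.
- $\mathrm{Step}(x,v)$ approximately minimizes $\Phi(y)=\langle v,y\rangle+\mathbb E_iD_i(y;x)+\frac12\|y-x\|^2$.
- $\mathrm{Prox}(x)$ approximately minimizes $f(y)+\|y-x\|^2$ by SVRG (Johnson & Zhang, 2013). It is called only twice.

> **Algorithm 1: ZO-SPIDER-Thin**
>
> 1. **Input:** $K$, a power of two $q$, batch sizes $m_\ell$, tolerances $\gamma_\ell$.
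> 2. Set $x^0=\mathrm{Prox}(0)$.
> 3. **For** $k=0,\dots,K-1$:
>    - If $k\bmod q=0$, set $v^k=\hat\nabla_{\rm coord}f(x^k)$.
>    - Otherwise let $\ell$ be the largest power of two dividing $k$, and set $v^k=v^{k-\ell}+\mathrm{Diff}(x^{k-\ell},x^k;m_\ell,\gamma_\ell)$.
>    - Set $x^{k+1}=\mathrm{Step}(x^k,v^k)$.
> 4. **Output:** $\mathrm{Prox}(x^\zeta)$, with $\zeta$ uniform on $\{1,\dots,K\}$.

### 2.2 Complexity and Convergence Analysis

The first lemma splits the error of Diff into two parts.

**Lemma 1.** *Let $\delta_i=\nabla h_i(x')-\nabla h_i(x)$ and $m'=\min\{m,n\}$, where $m\le e^{O(\Lambda)}$ and $\gamma\le1$. Diff uses $\tilde O(\min\{dm',\,m'+d^2/\gamma^2\})$ values and returns $\nabla f(x')-\nabla f(x)+e+\xi$, where*

$$
|\langle e,u\rangle|\le\gamma\,\mathbb E_i|\langle\delta_i,u\rangle|\ \text{ for all }u,
\qquad
\mathbb E\|\xi\|^2\le\frac Cm\big(\mathbb E_i\|\delta_i\|^2+\|x'-x\|^2\big).
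$$

Here $\xi$ is the usual sampling error, and $e$ is the price of thinning. The norm of $e$ can far exceed the target accuracy. The treatment of the subroutine's negligible failure probability is described in Appendix A.1.

**Lemma 2.** *For $\theta\in[e^{-O(\Lambda)},1]$, Step uses $\tilde O(\kappa/\theta)$ component gradients and returns a point $y$ with*

$$
\mathbb E\|\nabla\Phi(y)\|^2\le\theta\,(\Phi(x)-\min\Phi).
$$

These two guarantees suffice for convergence.

**Theorem 1.** *Let Assumption 1 hold. Choose $\theta=c/\Lambda^2$ and*

$$
K=\lceil CT\rceil,\qquad m_\ell=\Big\lceil \frac{C\kappa\ell^2\Lambda}{\theta}\Big\rceil,\qquad \gamma_\ell=\frac{\theta}{8\ell^2}.
$$

*Let $q$ be the largest power of two not exceeding $\sqrt{n/\min\{\kappa,\sqrt{nd}\}}$. With probability at least $2/3$, Algorithm 1 returns an $\epsilon$-stationary point after*

$$
\tilde O\big(nd+(\mathcal Q+d\kappa)\,T\big)
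$$

*function queries.*

If gradients are available, no thinning is needed.

**Corollary 1.** *With a gradient oracle and $q\asymp\sqrt{n/\kappa}$, Algorithm 1 needs $\tilde O(n+\sqrt{nL\rho}\,\Delta/\epsilon)$ component gradients.*

## 3 Lower Bounds for Nonconvex Optimization

### 3.1 Optimal Query Complexity

The next theorem allows arbitrary adaptive randomized algorithms. Their queries are unrestricted, and their output need not have been queried.

**Theorem 2.** *Let $1\le\kappa\le n$, $T\ge C$ and $d\ge C\Lambda^2$. Suppose an algorithm finds an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumption 1.*

1. *If a query returns $f_i(x)$, the algorithm needs $\tilde\Omega(nd+\mathcal QT)$ queries.*
2. *If a query returns $f_i(x)$ and $\nabla f_i(x)$, it needs $\tilde\Omega(n+\sqrt{n\kappa}\,T)$ queries.*

Since $d\kappa\le\mathcal Q$ for $\kappa\le\kappa_\star$, we obtain the main result.

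**Corollary 2.** *Under the conditions of Theorem 2, the optimal gradient complexity is $\tilde\Theta(n+\sqrt{n\kappa}\,T)$. If also $\kappa\le\kappa_\star$, the optimal function query complexity is $\tilde\Theta(nd+\mathcal QT)$.*

### 3.2 Where the Threshold Comes From

Each hard component is a convex loss plus a common smooth nonconvex regularizer. The objective descends at slope $\eta$ through a sequence of stages of unit length, so an initial gap allows $\tilde\Omega(\eta T)$ stages.

In each stage, component $i$ switches on a convex hinge containing a term $b\langle\xi_i,y\rangle$, where $\xi_i$ is a random vector of roughly unit length. To leave the stage, an algorithm must find the direction of $\sum_i\xi_i$. This takes $\tilde\Omega(nd)$ values.

The average signal is strong enough when $b=\eta^2\sqrt n$, and smoothness permits $\eta^2\approx\kappa/n$. Future hinges stay invisible only while $b\lesssim\sqrt d$. Together these conditions give $\kappa\lesssim\sqrt{nd}$, which is also where thinning starts to save queries.

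## 4 Conclusion

We determined the function query complexity of nonconvex finite sums over a wide range of curvature ratios, together with the gradient complexity. The usual factor $d$ is unavoidable for $L/\rho\le\sqrt{nd}$. For larger ratios, a few values per component identify the gradients worth computing, and the factor can vanish from the leading term. Removing the term $d\kappa$ from Theorem 1 would extend the characterization to all $L/\rho\le n$.

# Technical Proofs

## A Proofs for ZO-SPIDER-Thin

### A.1 Conventions and Auxiliary Lemma

We use two standard facts. First, a convex $\beta$-smooth function $g$ satisfies

$$
\|\nabla g(y)-\nabla g(x)\|^2\le2\beta\big(g(y)-g(x)-\langle\nabla g(x),y-x\rangle\big). \tag{2}
$$

Second, consider an average of $m$ functions, each $1$-strongly convex and $\beta$-smooth. SVRG reduces the expected optimality gap by a factor $\tau$ using $O((m+\beta)\log(1/\tau))$ gradients.

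**High-probability subroutines.** We analyze a run in which any failed call to SVRG or to Lemma 3 below is replaced by its exact answer. This run agrees with the real one with high probability. The expectations in Lemmas 1 and 2 refer to it.

**Finite differences.** A difference step $\delta$ gives derivative error at most $\kappa\delta$, and $\delta$ can be arbitrarily small. SVRG iterates are Lipschitz in these errors, with a constant depending only on $d$, $\kappa$ and the iteration count. In Lemma 3, the weights and the smallest eigenvalues of the matrices are bounded below by known quantities. A sufficiently small $\delta$ therefore changes only constants in the stated tolerances, and we describe the subroutines with exact derivatives.

**Lemma 3.** *Let $\delta_1,\dots,\delta_m\in\mathbb R^d$ have norm at most $B$, and let $0<\upsilon\le B$, with $m,B/\upsilon\le e^{O(\Lambda)}$. One can evaluate $\tilde O(m)$ inner products $\langle\delta_j,u\rangle$, read $\tilde O(d/\gamma^2)$ of the vectors in full, and with high probability output*

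$$
\frac1m\sum_j(1+c_j)\delta_j+\xi,\qquad\text{where } |c_j|\le\gamma,\quad\|\xi\|\le\upsilon .
$$

*Proof.* For $\lambda>0$ and weights $w_j>0$, let

$$
Q=\lambda I+\sum_j\frac{\delta_j\delta_j^\top}{w_j},\qquad t_j^2=\delta_j^\top Q^{-1}\delta_j .
$$

Then $\sum_jt_j^2/w_j\le d$.

Suppose $Q$ is known within a constant factor in the semidefinite order. A Gaussian sketch estimates every $t_j$ within a constant factor, using $O(\Lambda)$ inner products per vector. Now sample index $j$ with probability of order $\min\{1,C\Lambda t_j^2/w_j\}$. This reads $O(d\Lambda)$ vectors and gives $Q$ within a factor $2$, by the matrix Chernoff bound (Tropp, 2012). We can therefore track $Q$ through any sequence of changes by a factor of at most $2$.

Start from $w_j=1$ and $\lambda=mB^2$, where $\lambda I\preceq Q\preceq2\lambda I$. Halve $\lambda$ until $\lambda\le\upsilon^2$. At this point $t_j\le1=w_j$.

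Next perform $\lceil\log_2m\rceil$ rounds. In each round, halve those $w_j$ for which the upper estimate of $t_j$ is at most $w_j/2$. Since $Q$ increases, the inequalities $t_j\le w_j$ persist. An index that is not halved has $w_j\le Ct_j^2/w_j$. A round thus replaces $W=\sum_jw_j$ by at most $W/2+Cd$, so finally $W=O(d)$.

Keep $j$ independently with probability $p_j=\min\{1,C\Lambda w_j/\gamma^2\}$, and let $I_j$ be the indicator. Output $\frac1m\sum_jI_j\delta_j/p_j$. With $\varepsilon=\sum_l(I_l/p_l-1)\delta_l$, we have

$$
\varepsilon=QQ^{-1}\varepsilon=\sum_jc_j\delta_j+\lambda Q^{-1}\varepsilon,
\qquad c_j=\frac{\delta_j^\top Q^{-1}\varepsilon}{w_j}.
$$

Only indices with $p_l<1$ contribute to $\varepsilon$. Each $c_j$ is a sum of independent centered terms bounded by $w_l/p_l=\gamma^2/(C\Lambda)$. Its variance is at most

$$
\frac{\gamma^2}{C\Lambda}\sum_l\frac{(\delta_j^\top Q^{-1}\delta_l)^2}{w_lw_j^2}\le\frac{\gamma^2}{C\Lambda}\frac{t_j^2}{w_j^2}\le\frac{\gamma^2}{C\Lambda}.
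$$

Bernstein's inequality gives $|c_j|\le\gamma$ for all $j$. Finally, $\|\lambda Q^{-1}\varepsilon\|\le\sqrt\lambda\,\|Q^{-1/2}\varepsilon\|\le\upsilon m$. ∎

### A.2 Proof of Lemma 1

If $m\ge n$, take all components. Otherwise draw $m$ components independently. Let $\sigma^2=\mathbb E_i\|\delta_i\|^2$. The batch mean of the $\delta_j$ has mean squared error at most $\sigma^2/m$.

If reading the whole batch is cheaper than thinning, do so and set $e=0$. Otherwise apply Lemma 3 with $B=2\kappa\|x'-x\|$ and $\upsilon=\|x'-x\|/m$. An inner product costs $O(1)$ values and a full vector costs $O(d)$ values. In either case, subtract $x'-x$ from the result.

It remains to split $a=\frac1{m'}\sum_jc_j\delta_j$. Define

$$
\chi=\sup_{\|u\|\le1}\Big|\frac1{m'}\sum_j|\langle\delta_j,u\rangle|-\mathbb E_i|\langle\delta_i,u\rangle|\Big|.
$$

Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) give $\mathbb E\chi^2\le16\sigma^2/m$. For every $u$,

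$$
\langle a,u\rangle\le\gamma\,\mathbb E_i|\langle\delta_i,u\rangle|+\chi\|u\| .
$$

The right side is the support function of a Minkowski sum of two symmetric compact convex sets. Hence $a=e+\xi'$, where $e$ has the stated property and $\|\xi'\|\le\chi$. Collect $\xi'$ and the other errors in $\xi$. ∎

### A.3 Proof of Lemma 2

Write $\Phi=\mathbb E_i\Phi_i$. Each $\Phi_i$ is $1$-strongly convex and $\beta$-smooth with $\beta=3\kappa$, and $\nabla\Phi_i(x)=v$ for all $i$. Put $\Gamma=\Phi(x)-\min\Phi$. Comparing both $y$ and $x$ with the minimizer through (2) gives

$$
\operatorname{Var}_i\nabla\Phi_i(y)\le\mathbb E_i\|\nabla\Phi_i(y)-\nabla\Phi_i(x)\|^2\le2\beta\|\nabla\Phi(y)\|^2+4\beta\Gamma. \tag{3}
$$

Let $J=\lceil\log_2\beta\rceil$. For $j=0,\dots,J$, define

$$
\Phi^j=\Phi+\sum_{l<j}2^{l-1}\|\cdot-y_l\|^2 .
$$

This function is $2^j$-strongly convex; call its minimizer $y_j^*$. Let $y_j$ minimize its empirical version on $m=\lceil C\beta(J+1)^2/\theta\rceil$ fresh samples, and put $a_j=2^j\|y_j-y_j^*\|$. Strong convexity of the empirical function gives

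$$
\mathbb Ea_j^2\le\mathbb E\operatorname{Var}_i\nabla\Phi_i(y_j^*)/m .
$$

Since $\|\nabla\Phi^{j+1}(y_j^*)\|=a_j$, we also have $\|y_{j+1}^*-y_j^*\|\le2^{-j-1}a_j$. Therefore

$$
\|\nabla\Phi(y_j^*)\|\le\sum_{l<j}2^l\|y_j^*-y_l\|\le2\sum_{l<j}a_l,
\qquad
\|\nabla\Phi(y_J)\|\le2\sum_{l\le J}a_l .
$$

Induction with (3) gives $\mathbb E\|\nabla\Phi(y_j^*)\|^2\le\Gamma$ and $\mathbb Ea_j^2\le6\beta\Gamma/m$. Thus $y=y_J$ has the required accuracy.

All $y_j$ lie within $\|v\|$ of $x$, and $\Gamma\ge\|v\|^2/(2\beta)$. SVRG therefore computes each $y_j$ within distance $2^{-j}\sqrt{\Gamma/m}$ using $\tilde O(m+\beta)$ gradients. This inexactness changes only constants. ∎

### A.4 Proof of Theorem 1 and Corollary 1

Define

$$
\mathcal D_k(y)=\mathbb E_iD_i(y;x^k)=f(y)-f(x^k)-\langle\nabla f(x^k),y-x^k\rangle+\tfrac12\|y-x^k\|^2,
$$

$$
A_k(y)=(f(y)-f(x^k))_++\|y-x^k\|^2 .
$$

For any indices $j,k$ we have $A_j(y)\le2A_k(y)+2A_j(x^k)$.

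**Step 1: the errors.** Unroll $v^k$ to the start of its epoch. Let $\mathcal C_k$ be the set of indices encountered, so $|\mathcal C_k|\le\Lambda$. Consecutive indices $a<b$ in this set, with $b-a=\ell$, satisfy $k+1-a\le2\ell$.

Write $v^k=\nabla f(x^k)+e_k+\xi_k$, summing the errors from Lemma 1. The vectors $\delta_i$ for the pair $(a,b)$ satisfy

$$
\langle\delta_i,y-y'\rangle=D_i(y;x^a)-D_i(y;x^b)-D_i(y';x^a)+D_i(y';x^b).
$$

All four divergences are nonnegative, and each index belongs to at most two pairs. The choice of $\gamma_\ell$ therefore gives, for all $y,y'$,

$$
|\langle e_k,y-y'\rangle|\le\theta\sum_{j\in\mathcal C_k}\frac{\mathcal D_j(y)+\mathcal D_j(y')}{(k+1-j)^2}. \tag{4}
$$

Up to a constant, the function minimized by Step at time $k$ is

$$
\Phi_k(y)=f(y)+\langle e_k+\xi_k,y\rangle+\|y-x^k\|^2 .
$$

Put $w_k=\nabla\Phi_k(x^{k+1})$, $\Gamma_k=\Phi_k(x^k)-\min\Phi_k$ and $r_k=\|x^{k+1}-x^k\|$. Then

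$$
p_k:=\nabla f(x^{k+1})+e_k=w_k-\xi_k-2(x^{k+1}-x^k).
$$

Starting from $Y_0=\frac12\|\nabla f(x^0)\|^2$, define recursively

$$
Z_k=\sum_{j\in\mathcal C_k}\frac{A_j(x^{k+1})+Y_j}{(k+1-j)^2},\qquad Y_{k+1}=\tfrac12\|p_k\|^2+8\theta Z_k .
$$

**Step 2: an invariant.** We claim that, for all $k$ and $y$,

$$
\mathcal D_k(y)\le f(y)-f(x^k)+\|y-x^k\|^2+\tfrac14A_k(y)+Y_k\le2A_k(y)+Y_k. \tag{5}
$$

For $k=0$ this is Young's inequality. Suppose it holds up to $k$. For $j\le k$ we then have

$$
\mathcal D_j(y)+\mathcal D_j(x^{k+1})\le4A_{k+1}(y)+6A_j(x^{k+1})+2Y_j .
$$

Substituting into (4) gives

$$
|\langle e_k,y-x^{k+1}\rangle|\le8\theta\big(A_{k+1}(y)+Z_k\big). \tag{6}
$$

Insert $\nabla f(x^{k+1})=p_k-e_k$ into $\mathcal D_{k+1}$. Apply Young's inequality to the $p_k$ term and (6) to the $e_k$ term. Since $8\theta\le1/4$, this proves (5) for $k+1$.

**Step 3: descent.** Let $g_k=f(x^k)-f(x^{k+1})$, and set

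$$
G_k=\Gamma_k+r_k^2,\qquad E_k=\tfrac12\|w_k\|^2+\tfrac12\|\xi_k\|^2+8\theta Z_k .
$$

Strong convexity of $\Phi_k$ gives

$$
g_k\ge\Gamma_k-\tfrac12\|w_k\|^2+r_k^2+\langle e_k+\xi_k,x^{k+1}-x^k\rangle .
$$

Use (6) with $y=x^k$, where $A_{k+1}(x^k)=(g_k)_++r_k^2$. We obtain $g_k+\frac14(g_k)_+\ge\frac14G_k-E_k$. Considering the two signs of $g_k$,

$$
g_k\ge G_k/5-E_k. \tag{7}
$$

**Step 4: summation.** For consecutive $a,b\in\mathcal C_k$, compare both gradients with those at $x^{k+1}$. Inequalities (2) and (5) give

$$
\mathbb E_i\|\delta_i\|^2+\|x^a-x^b\|^2\le18\kappa\sum_{j\in\{a,b\}}\big(A_j(x^{k+1})+Y_j\big).
$$

Lemma 1, Cauchy–Schwarz over the at most $\Lambda$ pairs, and the choice of $m_\ell$ now give $\mathbb E\|\xi_k\|^2\le\theta\,\mathbb EZ_k$. Lemma 2 gives $\mathbb E\|w_k\|^2\le\theta\,\mathbb E\Gamma_k$.

Let $\bar E,\bar G,\bar Z$ be the expected sums over $k<K$, and let $\bar Y$ be the expected sum over $k\le K$. These are finite, by induction on $k$. Since $Y_{k+1}\le3E_k+6r_k^2$,

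$$
\bar E\le\tfrac\theta2\bar G+9\theta\bar Z,\qquad\bar Y\le Y_0+3\bar E+6\bar G. \tag{8}
$$

By (7) and Cauchy–Schwarz,

$$
\frac{A_j(x^{k+1})}{(k+1-j)^2}\le\sum_{t=j}^k\Big(\frac{E_t}{(k+1-t)^2}+\frac{r_t^2}{k+1-t}\Big).
$$

For $j\in\mathcal C_k$ we have $k+1-j\le q$. Summing over $j$ and $k$ gives

$$
\bar Z\le2\Lambda\bar E+\Lambda^2\bar G+2\bar Y. \tag{9}
$$

With $\theta=c/\Lambda^2$, inequalities (8) and (9) imply $\bar Z\le C(\Lambda^2\bar G+Y_0)$, and then $\bar E\le\bar G/10+Y_0$. Summing (7) yields

$$
\bar G+\bar Y\le C\big(f(x^0)-\inf f+Y_0\big). \tag{10}
$$

**Step 5: the two calls to Prox.** Let $y$ minimize $f+\|\cdot-x\|^2$, and let $r=\|y-x\|$. Then $f(y)\le f(x)-\frac32r^2$ and $\|\nabla f(y)\|=2r$. With $\tilde O(nd)$ values, Prox returns $\hat y$ with $\|\hat y-y\|\le(r+1)/(10\kappa)$. Hence

$$
\|\nabla f(\hat y)\|\le2.1r+0.1,\qquad f(\hat y)\le f(x)+1 .
$$

In the first call $r^2\le2T/3$, so the right side of (10) is $O(T)$.

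In the last call, (5) gives $0\le\mathcal D_\zeta(y)\le-r^2/4+Y_\zeta$. Thus $\mathbb Er^2\le4\bar Y/K\le0.01$. With probability at least $0.9$ we have $r\le0.32$, and the output has gradient norm below $1$.

**Step 6: the number of queries.** Full gradients cost $\tilde O(nd+Knd/q)$ values, and the calls to Step cost $\tilde O(Kd\kappa)$. Each span $\ell<q$ occurs at most $K/\ell$ times.

If $\kappa\le\sqrt{nd}$, then $nd/q$ and $dm_\ell/\ell$ are both $\tilde O(d\sqrt{n\kappa})$. Otherwise $q\asymp(n/d)^{1/4}$, and

$$
\frac{nd}q+\frac{\min\{n,m_\ell\}}\ell+\frac{d^2}{\gamma_\ell^2\,\ell}=\tilde O\big(d^{5/4}n^{3/4}+\sqrt{n\kappa}\big).
$$

This proves Theorem 1.

With a gradient oracle, read every batch in full and take $q\asymp\sqrt{n/\kappa}$. The cost per iteration is $\tilde O(\sqrt{n\kappa}+\kappa)=\tilde O(\sqrt{n\kappa})$, which proves Corollary 1. ∎

## B Proofs for the Lower Bounds

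### B.1 The Hard Instance

**Parameters.** The instance has $M=2^J\le T$ stages, with $J\ge1$. Its slope is a power of two $\eta\le1/2$, with $\log(1/\eta)=O(\Lambda)$. In each stage, $\pi n$ components are active, where $\pi n$ is an integer. Put

$$
b=\eta^2\sqrt{\pi n},\qquad b'=\min\{1,b\}.
$$

We use $O(\Lambda)$ disjoint blocks of coordinates, each of dimension $d'=\lfloor cd/\Lambda\rfloor\ge C\Lambda$. The parameters will satisfy one of the following conditions.

- **(Z)**, for value queries: $\pi=1$ and $b\le c\sqrt{d'/\Lambda}$.
- **(F)**, for gradient queries: $b\le1$, and either $\pi=1$ or $\pi n\ge C\Lambda$.

**Blocks and keys.** Each block $x_a$ has a radius $R_a$, and we write $\bar x_a=x_a/R_a$. The blocks are:

- a *selector* of radius $1$, whose vector is denoted by $s$;
- a *pointer* of radius $\eta$, whose normalized vector is denoted by $y$;
- *rungs* of radii $2\eta,4\eta,\dots,1$;
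- two blocks of radius $2^{j/2}$ for each level $j=1,\dots,J$.

Fix a map $\Pi$ from $\mathbb R^{d'}$ into the ball of radius $3$ that is the identity on the ball of radius $2$ and has first and second derivatives bounded by $C$. A *key* is a unit vector $u$ attached to a block $a$. Its *score* is $\langle u,\Pi(\bar x_a)\rangle\in[-3,3]$.

For each stage $t$, independently draw a uniform set $I_t\subseteq[n]$ of size $\pi n$, and vectors $\xi_{t,i}\sim N(0,I/d')$ for $i\in I_t$. The pointer key of the stage is

$$
u_t=U_t/\|U_t\|,\qquad U_t=\sum_{i\in I_t}\xi_{t,i}.
$$

All other keys are independent and uniform. The selector key of stage $t$ is denoted by $v_t$.

With high probability, for all $t\ne t'$, all $t''$ and all $i\in I_{t''}$,

$$
|\langle v_t,v_{t'}\rangle|\le0.01,\quad\|\xi_{t'',i}\|\le2,\quad
\nu_t:=\frac{\|U_t\|}{\sqrt{\pi n}}\in[0.9,1.1],\quad b|\langle\xi_{t'',i},u_t\rangle|\le1. \tag{11}
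$$

For the last bound with $t''=t$, note that $\xi_{t,i}-U_t/(\pi n)$ is independent of $U_t$, and $b\|U_t\|/(\pi n)=\eta^2\nu_t$. The deterministic claims below assume (11).

**The convex losses.** Let $N(s)=1+\psi(\|s\|-1)$. Here $\psi(r)$ equals $0$ for $r\le0$, equals $50r^2$ on $[0,0.01]$, and equals $r-0.005$ afterwards. Then $N$ is convex, $1$-Lipschitz and $C$-smooth, and $N(s)\ge\max\{1,0.99\|s\|\}$. Define

$$
\omega(s,y)=80N(s)+N(b'y),\qquad
\alpha_{t,i}=100\langle v_t,s\rangle-b\langle\xi_{t,i},y\rangle-\omega(s,y),
$$

$$
\Psi(\alpha)=\max_{\lambda\ge0,\ \|\lambda\|_1\le1}\Big\{\langle\lambda,\alpha\rangle-\tfrac12\|\lambda\|_{1+1/J}^2\Big\},
\qquad
P_i=\frac1\pi\Big[\omega+\Psi\big((\alpha_{t,i})_{t:\,i\in I_t}\big)\Big].
$$

The regularizer in $\Psi$ is $1/(4J)$-strongly convex in $\ell_1$, so $\Psi$ is $4J$-smooth in $\ell_\infty$. Nonpositive coordinates can be deleted from $\Psi$. With a single coordinate, $\Psi$ has slope in $[0,1]$ and equals $\alpha-\frac12$ for $\alpha\ge1$.

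For each $\lambda$, the coefficient $1-\|\lambda\|_1$ of $\omega$ is nonnegative. Thus $P_i$ is convex. Its smoothness in $x$ is at most

$$
CJ(1+b^2/\eta^2)/\pi=CJ(1/\pi+\eta^2n). \tag{12}
$$

Let $\alpha_t^0$ be the value of $\alpha_{t,i}$ at $y=0$, and call stage $t$ *raised* if $\alpha_t^0>-8$. A raised stage has $\langle v_t,s\rangle>0.72\|s\|$. By (11), at most one stage is raised.

Put $\bar P=\mathbb E_iP_i$ and $P^0(s)=\Psi((\alpha_t^0)_{t\le M})$. It follows that

$$
\bar P(s,0)-P^0(s)=\omega(s,0)/\pi,\qquad\|\nabla_y\bar P(s,0)\|\le1.1\eta^2. \tag{13}
$$

**The common part.** Fix smooth nondecreasing functions $\phi,\beta:\mathbb R\to[0,1]$, with bounded first and second derivatives, such that:

- $\phi=0$ on $(-\infty,0.5]$ and $\phi=1$ on $[0.9,\infty)$;
- $\beta=0$ on $(-\infty,0.4]$ and $\beta'\ge1$ on $[0.5,0.9]$.

Let $A=C\Lambda$. We recursively define a potential $H$ and a completion signal $S$.

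Level $0$ consists of one stage $t$. Let $z_v$ and $z_0$ be the scores of $v_t$ and $u_t$. Let $z_1,\dots,z_{l_0}$ be the scores of fresh keys on the rungs, where $2^{l_0}\eta=1$. Set

$$
H=-A\eta(3+z_v)-\sum_{l=1}^{l_0}2^l\eta^2\phi(z_{l-1})(3+z_l),\qquad S=\phi(z_{l_0}).
$$

Then $-\Delta_0\le H\le0$, where $\Delta_0=(6A+12)\eta$.

At level $j$, take two independent copies $(H^0,S^0)$ and $(H^1,S^1)$ of level $j-1$, **on the same blocks**. The stages of copy $0$ come first. Let $z,z'$ be the scores of fresh keys on the two blocks of radius $R=2^{j/2}$. Set $S=\phi(z')$ and

$$
\begin{aligned}
H={}&(1-\phi(z))\big[H^0-\eta RS^0(3+z)\big]\\
&+\phi(z)\big[H^1-\eta RS^1(3+z')-\Delta_{j-1}-6\eta R\big]-\eta R\beta(z).
\end{aligned}\tag{14}
$$

The second bracket never exceeds the first. Also $-\Delta_j\le H\le0$, where

$$
\Delta_j=2\Delta_{j-1}+13\eta R\le CA\eta R^2 .
$$

We have $\|\nabla S\|\le C/R$ and $\|\nabla^2S\|\le C/R^2$. Differentiating (14) gives, by induction, $\|\nabla H\|\le CA\eta R$. It also shows that each level adds at most $CA\eta$ to the Hessian bound, which is $CA$ at level $0$.

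From now on, $H$ denotes level $J$. It is $C\Lambda^2$-smooth. Higher levels take convex combinations of lower ones, so

$$
\|\nabla_{x_a}H\|\le CAR_a,\qquad\|\nabla_yH\|\le C\eta^2. \tag{15}
$$

The constants here do not depend on $A$.

Finally, with $A'$ a sufficiently large constant multiple of $A$, define

$$
f_i=P_i-P^0+H+A'\sum_aR_a^2(\|\bar x_a\|-1)_+^2. \tag{16}
$$

Everything except $P_i$ is $C\Lambda^2$-smooth. By (13) and convexity of $\bar P$,

$$
f(0)-\inf f\le\Delta_J+C\eta^2\le C\Lambda\eta M. \tag{17}
$$

### B.2 Auxiliary Lemmas

**Lemma 4.** *If $\|\nabla f(x)\|\le\eta/100$, then the score of $u_M$ exceeds $0.9$.*

*Proof.* **Localization.** Let

$$
\mathcal B=\langle\nabla_y\bar P(s,y)-\nabla_y\bar P(s,0),y\rangle\ge0 .
$$

The hypothesis gives $\|\nabla_yf\|\le\eta^2/100$. Take the inner product with $y$ and use (13) and (15):

$$
\mathcal B+2A'\eta^2(\|y\|-1)_+\|y\|\le C\eta^2\|y\| .
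$$

Hence $\|y\|\le1.01$ and $\mathcal B\le C\eta^2$.

Let $\lambda_i$ and $\lambda_i^0$ be the maximizers defining $P_i(s,y)$ and $P_i(s,0)$. Strong concavity in $\lambda$ and convexity in $y$ give

$$
P_i(s,y)-P_i(s,0)-\langle\nabla_yP_i(s,0),y\rangle\ge\frac{\|\lambda_i-\lambda_i^0\|_1^2}{8J\pi}.
$$

The average of the left side is at most $\mathcal B$.

At most $\pi n$ indices have $\lambda_i\ne\lambda_i^0$. This is trivial if $\pi=1$. If $b\le1$, it holds because only the raised stage can have $\alpha_{t,i}>0$. By Cauchy–Schwarz,

$$
\|\nabla_s\bar P(s,y)-\nabla_s\bar P(s,0)\|\le\frac{180}{\pi n}\sum_i\|\lambda_i-\lambda_i^0\|_1\le C\sqrt J\,\eta. \tag{18}
$$

By (13), the gradient $\nabla_s(\bar P-P^0)$ is therefore the outward vector $80\nabla N(s)/\pi$, plus an error bounded by (18). Comparing radial derivatives with (15) now gives $\|\bar x_a\|\le1.01$ for every block. In particular, $\Pi$ acts as the identity.

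**A test.** Suppose that, to first order at $x$, the function $H$ depends on block $a$ only through the score $z$ of one key $u$. We claim that the following cannot occur:

$$
z\le0.9\quad\text{and}\quad\partial H/\partial z\le-\eta R_a\qquad(a\text{ neither selector nor pointer}). \tag{19}
$$

Indeed, move $\bar x_a$ in the direction $u-\bar x_a$, which has norm at most $2.01$. The score increases at rate at least $0.1$. The penalty does not increase, since it is convex and minimized at $u$. This would give $\|\nabla f\|\ge0.1\eta/2.01$, a contradiction.

**Descending the recursion.** At level $J$, if $z\in[0.5,0.9]$, then every contribution to $\partial H/\partial z$ in (14) is nonpositive. The $\beta$ term contributes at most $-\eta R$, contradicting (19). So $\phi(z)\in\{0,1\}$, and only one copy contributes to the gradient in the lower blocks.

That copy contributes $H^\iota-\vartheta S^\iota$, where $\iota\in\{0,1\}$ and $\vartheta\ge0$. The same argument applies to it. Repeating it selects a unique stage $t$.

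**The selected stage.** We have $\partial H/\partial z_v=-A\eta$, which dominates (18). The test therefore also applies to the selector, and gives $z_v>0.9$. Since $N(s)\le1.01$, it follows that $\alpha_t^0\ge8$.

By (11), at both $y=0$ and $y=u_t$, all stage-$t$ hinges are in their linear range and all other hinges are inactive. Hence $\nabla_y\bar P(s,0)=-\eta^2\nu_tu_t$ and $\bar P(s,u_t)=\bar P(s,0)-\eta^2\nu_t$. Applying convexity twice,

$$
\langle\nabla_y\bar P(s,y),u_t-y\rangle\le\bar P(s,u_t)-\bar P(s,y)\le-\eta^2\nu_t(1-z_0).
$$

If $z_0\le0.9$, the right side is at most $-0.09\eta^2$. Neither $H$ nor the penalty increases in this direction, so this contradicts $\|\nabla_yf\|\le\eta^2/100$.

Thus $z_0>0.9$. Applying (19) to the rungs in order gives $z_l>0.9$ for all $l$. The selected stage has $S=1$.

**Ascending the recursion.** Suppose the selected copy at some level has signal $1$. If it were copy $0$, the term $-\eta RS^0(3+z)$ would contradict (19). It is therefore copy $1$. Then (19) gives $z'>0.9$, so the signal at this level is also $1$. Copy $1$ is thus selected at every level, and $t=M$. ∎

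The next lemma bounds the cost of a single stage. We omit the index $t$.

**Lemma 5.** *In case (Z), let an observation be $\langle\xi_i,y\rangle$ for a chosen pair $(i,y)$, and put $N_0=\lceil cnd'/\Lambda^2\rceil$. In case (F), let an observation reveal whether a chosen $i$ lies in $I$ and, if so, reveal $\xi_i$; put $N_0=\lceil cn\rceil$. With high probability, a unit vector $a$ computed from fewer than $N_0$ adaptive observations satisfies $\langle u,a\rangle\le0.1$.*

*Proof.* Conditional on $I$ and the observations, $U$ is Gaussian with some mean $\mu$ and covariance at most $\pi n/d'$ times the identity. Thus $\langle U-\mu,a\rangle\le0.04\sqrt{\pi n}$ with high probability. By (11), it suffices to show $\|\mu\|\le0.05\sqrt{\pi n}$.

In case (Z), orthogonalize the successive query directions within each component. Each informative observation adds $g\,e/\sqrt{d'}$ to $\mu$. Here $e$ is a unit vector determined by the past, and $g$ is a fresh standard Gaussian.

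Truncate each $g$ symmetrically at $C\sqrt\Lambda$. A Hilbert-space martingale with $N$ increments of norm at most $B$ exceeds $r$ with probability at most $2e^{-r^2/(2NB^2)}$ (Pinelis, 1994). Therefore

$$
\|\mu\|\le C\Lambda\sqrt{(N_0-1)/d'}\le0.05\sqrt n .
$$

In case (F), the number $h$ of members of $I$ found is at most $\pi n/1600$. This is deterministic if $\pi=1$, and follows from the hypergeometric tail bound otherwise. In order of discovery, their vectors are independent $N(0,I/d')$. A union bound over $h$ gives $\|\mu\|\le2\sqrt h\le0.05\sqrt{\pi n}$. ∎

**Lemma 6.** *With high probability, an algorithm making fewer than $MN_0$ queries to (16) outputs a point with $\|\nabla f\|>\eta/100$.*

*Proof.* Count the output as one more query, and divide the queries into consecutive periods of length $N_0$. At the start of period $t$, release:

- all data of the stages before $t$, and the key $v_t$;
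- the key of $z$ at each node of the recursion whose copy $0$ contains only stages before $t$;
- the key of $z'$ at each node containing only stages before $t$.

Consider an ideal oracle that, in period $t$, sets every unreleased score to zero and deletes the stages after $t$ from $\Psi$. Its answers are determined by the released data and by one observation on stage $t$ per query, of the type in Lemma 5.

All unreleased keys other than $u_t$, and all later $\xi_{t',i}$, are independent of the ideal queries in period $t$. By concentration, Lemma 5 and a union bound, every ideal query satisfies the following with high probability.

1. All unreleased scores, including that of $u_t$, are below $0.4$.
2. For $t'>t$, we have $\langle v_{t'},s\rangle\le0.01\|s\|$ and $b|\langle\xi_{t',i},y\rangle|\le\frac12b'\|y\|$.

The last bound uses $b/b'\le c\sqrt{d'/\Lambda}$.

Property 2 makes the arguments of all later hinges strictly negative, in both $P_i$ and $P^0$.

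Property 1 makes $H$ locally independent of the unreleased scores. To see this, start at stage $t$, where $H=-A\eta(3+z_v)$ and $S=0$, and move up through (14). If $t$ lies in copy $0$, then $\phi(z)=\beta(z)=S^0=0$. If $t$ lies in copy $1$, then copy $0$ and the key of $z$ are released, and $S^1=0$. In both cases the new signal is zero.

The ideal and true oracles thus give the same values and gradients throughout the run. The key $u_M$ is never released, so its score at the output is below $0.4$. Lemma 4 completes the proof. ∎

### B.3 Proof of Theorem 2

**The start-up terms.** Take $f_i(x)=\frac12\|x\|^2-\sqrt n\langle\xi_i,x\rangle$, with independent $\xi_i\sim N(0,I/d)$. With high probability, the initial gap is below $1$. Any $x$ with $\|\nabla f(x)\|\le0.1$ has normalized inner product above $0.1$ with $u$. Lemma 5, with $\pi=1$ and $d'=d$, shows that $\tilde\Omega(nd)$ values or $\Omega(n)$ gradients are needed. After rescaling, this instance is admissible for $T\ge C$.

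**The leading terms.** Let $\eta$ be the largest power of two not exceeding $\frac12\sqrt{\bar\kappa/n}$, where $\bar\kappa$ and $\pi$ are chosen as follows.

- For value queries, take $\bar\kappa=\min\{\kappa,c\sqrt{nd'/\Lambda}\}$ and $\pi=1$. Then (Z) holds.
- For gradient queries, take $\bar\kappa=\min\{\kappa,cn/\sqrt\Lambda\}$ and $\pi n=\min\{n,\eta^{-4}\}$. Then (F) holds, and $1/\pi\le\kappa$ because $\kappa\le n$.

Put $\rho_0=C\Lambda^2$ and $\epsilon_0=(\eta/100)^2$. In both cases, (12) and (16) show that each component has curvature between $-\rho_0$ and $\rho_0\kappa$. By (17),

$$
\frac{\rho_0\,(f(0)-\inf f)}{\epsilon_0}\le\frac{C\Lambda^3M}{\eta}.
$$

Choose the largest power of two $M\ge2$ for which the right side is at most $T$. Replace $f_i(x)$ by $(\rho/\rho_0)\tau^2f_i(x/\tau)$, with $\tau$ chosen so that the accuracy $\epsilon_0$ becomes $\epsilon$. The rescaled instance satisfies Assumption 1.

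Lemma 6 gives a lower bound of $MN_0=\tilde\Omega(\eta TN_0)$. This equals

$$
\tilde\Omega\Big(d\sqrt{n\min\{\kappa,\sqrt{nd}\}}\;T\Big)\ \text{ for values},
\qquad
\tilde\Omega\big(\sqrt{n\kappa}\,T\big)\ \text{ for gradients}.
$$

If no such $M$ exists, then $\eta T=O(\Lambda^3)$, and the start-up bounds already imply these bounds.

Averaging over the random instance yields a fixed admissible instance on which the algorithm fails. Finally, a lower bound for value-and-gradient queries also applies to value queries. Taking the largest of the bounds proves both parts. ∎
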